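# Quadratic Program Networks without Convexity: Polyhedral Structure and Sharp Piece Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laine showed that the solution graphs and the equilibrium set of an acyclic network of convex quadratic programs are finite unions of not necessarily closed polyhedra. Here the convexity hypothesis is removed, and the worst-case number of polyhedra is determined. For networks of size $s$ and fixed depth $d$ it is $2^{\Theta(s^{e(d)})}$, where $e(1)=1$, $e(2)=2$ and $e(d)=d-1$ for $d\ge3$. The upper bound holds for arbitrary quadratic costs. The lower bound is attained by the number of connected components of equilibria, in networks with least-squares costs. Nonconvexity thus leaves the order of the exponent unchanged, but it adds one level of the polynomial hierarchy. For fixed $d\ge2$, equilibrium existence is $\Sigma^p_d$-complete with convex costs and $\Sigma^p_{d+1}$-complete in general.

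**Keywords:** Multilevel · Equilibrium · Nonconvex quadratic programming · Polyhedral geometry

## 1 Introduction

A Mathematical Program Network arranges optimization problems on a directed graph. Each problem is solved to local optimality, subject to the optimality of its children. Laine [12] introduced the model as a common language for Nash games, multilevel programs and their mixtures, and it has since been applied to dynamic games [9] and mixed hierarchies [11]. The main structural result of [12] concerns acyclic networks of convex quadratic programs. It states that every solution graph, and hence the equilibrium set, is a finite union of polyhedral regions.

For a single program, results of this kind are classical. The stationary points of a parametric quadratic program form a finite union of polyhedra [18, 3], and exponentially many may be needed [15]. Majthay [14] and Contesse [5] characterized the local minimizers of an indefinite quadratic program; see [13] for their solution sets and [6] for piecewise quadratic costs. Verifying and finding local minimizers is hard for quadratic programs [16, 1] and for the leader of a bilevel program [25, 17].

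For deeper hierarchies, the strongest results concern linear costs and global optimality. Basu, Ryan and Sankaranarayanan [2] characterized bilevel feasible sets by finite unions of polyhedra. Sugishita and Carvalho [22] recently proved that the feasible set of a $k$-level linear program is a finite union of polyhedral regions with short descriptions. With Jeroslow's hardness theorem [10], this makes its decision version $\Sigma^p_{k-1}$-complete, and related problems are classified in [23]. These results do not cover quadratic costs or locally optimal followers, and they do not determine the number of regions.

The concluding section of [12] names two structural obstacles. Convexity excludes natural bilinear models, and the number of regions can become very large. The objective of this article is to settle both. The polyhedral structure is shown to persist for all quadratic costs. Moreover, the largest number $M(s,d)$ of regions needed for the equilibrium set of a network of size at most $s$ and depth $d$ satisfies

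$$
2^{\lfloor s/(c_1d)\rfloor^{e(d)}}\le M(s,d)\le 2^{(c_0s)^{e(d)}}\qquad(s\ge 2c_1d),
$$

with absolute constants $c_0,c_1$. The exponents $e(d)$ run $1,2,2,3,4,\dots$, so depths two and three have the same order of exponent.

Notation and definitions are given in Sections 2 and 3. The structure theorem and the upper bound are developed in Section 4. The complexity of equilibria is classified in Section 5. Section 6 contains the networks that attain the bound, and Section 7 concludes.

## 2 Basic Notation

Write $[k]=\{1,\dots,k\}$, $\overline P$ for the closure of $P$, and $\operatorname{coni}$ for the conic hull. A *region* is a finite intersection of open or closed halfspaces of $\mathbb R^n$. The closure of a nonempty region $P$ is obtained by making all its inequalities weak. The number of nonempty faces of $\overline P$ is denoted $\varphi(P)$.

Let $\mathcal H$ be a finite set of affine functions. A *cell* of $\mathcal H$ is a nonempty set obtained by prescribing the sign ($+$, $0$ or $-$) of every $h\in\mathcal H$. The number of cells is $\omega(\mathcal H)$. An *$\mathcal H$-set* is a union of cells. An *$\mathcal H$-region* is a region described by inequalities $\pm h\ge0$ or $\pm h>0$ with $h\in\mathcal H$. Every cell is an $\mathcal H$-region, and every $\mathcal H$-region is an $\mathcal H$-set.

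The following standard facts are used.

- **(F1)** $\omega(\mathcal H)\le\min\{3^{|\mathcal H|},(2|\mathcal H|+1)^n\}$. The second bound follows by induction, since a new hyperplane adds at most twice the number of cells induced on it.
- **(F2)** A nonempty $\mathcal H$-region $P$ has $\varphi(P)\le\omega(\mathcal H)$, since a face is determined by the cell of any of its relative interior points.
- **(F3)** A polyhedral cone with $\varphi$ faces is generated by at most $\varphi+2n$ vectors. One takes a basis of the lineality space, its negative, and the extreme rays of the pointed part.
- **(F4)** For rational inequalities, the generators in (F3), and some point of any nonempty region, can be chosen with encoding length polynomial in $n$ and in the length of the longest inequality. The number of inequalities plays no role. The same holds when passing from generators to inequalities [20, Chapter 10].

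## 3 Formulation

The model is that of [12].

**Definition 3.1.** A network consists of nodes $i\in[N]$ and an acyclic set of directed edges from parents to children. Node $i$ has a cost $f^i:\mathbb R^n\to\mathbb R$, a feasible set $C^i\subset\mathbb R^n$, and a set $J^i\subset[n]$ indexing its private variables.

Let $V^i$ be the coordinate subspace of the variables private to $i$ or to a descendant of $i$. These are the *decision variables* of $i$, and all other variables are its parameters. The solution graphs $S^i$ are defined recursively by

$$
F^i=C^i\cap\bigcap_{j\text{ child of }i}S^j,\qquad
S^i=\{x\in F^i: x\text{ is a local minimizer of }f^i\text{ on }F^i\cap(x+V^i)\}.
$$

**Definition 3.2.** The equilibrium set is $S^*=\bigcap_{i\in[N]}S^i$.

A *leaf* is a node without children. The *height* of a node is the number of nodes on a longest path starting from it, so leaves have height $1$. The *depth* of the network is the largest height. A *filter* is an isolated node with zero cost and no private variables. Its solution graph is its feasible set, so adding a filter intersects $S^*$ with that set.

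### 3.1 Quadratic Program Networks

**Definition 3.3.** A *Quadratic Program Network* (QPN) is a network in which every $f^i$ is a polynomial of degree at most two and every $C^i$ is a region. It is *convex* if every $f^i$ is convex along $V^i$.

In [12] the name QPN is reserved for the convex case. The *size* of a QPN is $s=n+m+N$, where $m$ is the total number of inequalities describing the sets $C^i$. An equation counts as two inequalities. Throughout,

$$
e(1)=1,\qquad e(2)=2,\qquad e(d)=d-1\quad(d\ge3).
$$

## 4 Development

A quadratic cost has a constant Hessian. Its second-order conditions therefore depend on the point only through finitely many signs. This is made precise first for a cone, then for one node, and finally for a network.

**Lemma 4.1.** Let $R$ be a finite set of vectors, $T=\operatorname{coni}(R)$, and $q(v)=\langle g,v\rangle+\frac12\langle v,Qv\rangle$. Call $B\subset R$ *negative* if $\langle v,Qv\rangle<0$ for some $v\in\operatorname{coni}(B)$. The following are equivalent.

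(a) The origin is a local minimizer of $q$ on $T$.

(b) $\langle g,v\rangle\ge0$ on $T$, and $\langle v,Qv\rangle\ge0$ on $T\cap g^\perp$.

(c) $\langle g,r\rangle\ge0$ for all $r\in R$, and $\sum_{r\in B}\langle g,r\rangle>0$ for all negative $B\subset R$.

In particular, for fixed $Q$ and $T$, the vectors $g$ satisfying (a) form a region, and (a) depends only on the signs of $\langle g,r\rangle$, $r\in R$.

*Proof.* The equivalence of (a) and (b) is the theorem of Majthay and Contesse [14, 5]; see also [6, Proposition 5].

The first conditions of (b) and (c) are equivalent. When they hold, $T\cap g^\perp=\operatorname{coni}(R_0)$, where $R_0=\{r\in R:\langle g,r\rangle=0\}$. The second condition of (b) then says that $R_0$ has no negative subset. This is the second condition of (c). ∎

**Lemma 4.2.** Let $f$ be quadratic and $V$ a linear subspace. Let $F$ be the union of a finite family $\mathcal P$ of nonempty $\mathcal H$-regions, and put $\Phi=\sum_{P\in\mathcal P}\varphi(P)$. Let $S$ be the set of $x\in F$ that locally minimize $f$ on $F\cap(x+V)$. Then:

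(i) $S\cap\sigma$ is a region for every cell $\sigma$ of $\mathcal H$.

(ii) There is a set $R$ of at most $\Phi(\Phi+2n)$ vectors such that $S$ is an $\mathcal H'$-set, where

$$
\mathcal H'=\mathcal H\cup\{x\mapsto\langle\nabla f(x),r\rangle:r\in R\}.
$$

*Proof.* Let $P\in\mathcal P$ and $x\in\overline P$. Take the inequalities of $P$ whose functions vanish at $x$, and drop their constant terms, keeping strict inequalities strict. Let $K(P,x)$ be the set of $v\in V$ that satisfy the resulting system. For $x\notin\overline P$, put $K(P,x)=\emptyset$. In both cases, for all sufficiently small $v\in V$,

$$
x+v\in P\iff v\in K(P,x).\tag{1}
$$

The set $K(P,x)$ depends only on the cell of $x$. For $x\in\overline P$, it also depends only on the face of $\overline P$ that has $x$ in its relative interior. So each $P$ gives at most $\varphi(P)$ nonempty sets $K(P,x)$.

If $K(P,x)\ne\emptyset$, its closure $T(P,x)$ is the intersection of $V$ with the tangent cone of $\overline P$ at $x$. Every face of $T(P,x)$ is the intersection of $V$ with a face of that tangent cone. Hence $T(P,x)$ has at most $\varphi(P)$ faces, and by (F3) it has at most $\varphi(P)+2n$ generators. Let $R$ collect the generators of all these cones. Then

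$$
|R|\le\sum_{P\in\mathcal P}\varphi(P)(\varphi(P)+2n)\le\Phi(\Phi+2n).
$$

Put $q_x(v)=f(x+v)-f(x)$. By (1), a point $x\in F$ lies in $S$ exactly when $q_x\ge0$ near the origin on every nonempty $K(P,x)$. By continuity, $K(P,x)$ may be replaced here by $T(P,x)$.

Now fix a cell $\sigma$. It is either disjoint from $F$ or contained in $F$. In the second case, the cones $T(P,x)$ are the same for all $x\in\sigma$. The quadratic part of $q_x$ does not depend on $x$, and its linear part $\nabla f(x)$ is affine in $x$. Lemma 4.1, applied to each cone, gives both claims. ∎

**Remark 4.1.** In this proof, closures are taken after restricting to $V$, and the order matters. Let $U=\{(x,w):w>0\}\cup\{(0,0)\}$, with decision variable $x$ and cost $x$. The origin is a local minimizer on its slice of $U$, but not on its slice of $\overline U$. The closure lemma that opens [12, Section 4] therefore fails for unions of regions. It is not used here, and the structural conclusion of [12] is recovered as part of Theorem 4.1.

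### 4.1 Quadratic Program Networks

Iterating Lemma 4.2 already proves finiteness. The sharp exponent requires a better description of the leaves, which is provided by their multipliers. Let $\mathcal H_0$ be the set of constraint functions of the QPN.

**Lemma 4.3.** There is a set $\mathcal H_1\supset\mathcal H_0$ of at most $m+N2^m(n+2^m)$ affine functions with the following properties.

(i) The solution graph of every leaf is an $\mathcal H_1$-set.

(ii) If node $i$ has height $2$, then $F^i$ is a union of at most $3^m$ nonempty $\mathcal H_1$-regions $P$, each with $\varphi(P)\le4^m$.

*Proof.* Let leaf $j$ have constraints $h_l\ge0$ or $h_l>0$, $l\in M_j$. Let $a_l$ and $g^j(x)$ be the orthogonal projections of $\nabla h_l$ and $\nabla f^j(x)$ onto $V^j$. For $B\subset A\subset M_j$, let $P^j(A,B)$ be the set of $x$ such that

$$
h_l(x)=0\ \ (l\in A),\qquad h_l(x)>0\ \ (l\in M_j\setminus A),\qquad
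g^j(x)=\sum_{l\in B}\lambda_la_l\ \text{ for some }\lambda>0.\tag{2}
$$

The last condition says that $g^j(x)$ is in the relative interior of $\operatorname{coni}\{a_l:l\in B\}$. This relative interior is described by at most $n$ linear equations and $2^m$ strict facet inequalities. Compose these linear forms with $g^j$, for all $j$ and $B$, and add them to $\mathcal H_0$ to obtain $\mathcal H_1$. Every $P^j(A,B)$ is then an $\mathcal H_1$-region.

By Farkas' lemma, every point of $S^j$ lies in some $P^j(A,B)$. The set $P^j(A,B)$ is either disjoint from $C^j$ or contained in it. In the second case, at each of its points the cone of feasible directions is

$$
T=\{v\in V^j:\langle a_l,v\rangle\ge0\text{ for }l\in A\}.
$$

Moreover $g^j(x)$ is nonnegative on $T$, and

$$
T\cap g^j(x)^\perp=\{v\in T:\langle a_l,v\rangle=0\text{ for }l\in B\}.
$$

Neither cone depends on $x$. By Lemma 4.1(b), $P^j(A,B)$ is contained in $S^j$ or disjoint from it. Thus $S^j$ is a union of at most $3^{|M_j|}$ of these regions, which proves (i).

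If $i$ has height $2$, it follows that $F^i$ is a union of at most $3^m$ nonempty sets

$$
P=C^i\cap\bigcap_{j\text{ child of }i}P^j(A_j,B_j).
$$

By (2), $P$ is the projection of a region $\widetilde P$ in the variables $(x,\lambda)$, described by equations and at most $2m$ inequalities. The closure of $\widetilde P$ has at most $4^m$ faces. Its projection is closed, and so equals $\overline P$. Distinct faces of $\overline P$ have distinct faces as preimages. Hence $\varphi(P)\le4^m$. ∎

**Theorem 4.1.** There is an absolute constant $c_0$ with the following property. In any QPN of size $s$ and depth $d$, convex or not, every solution graph and the equilibrium set are disjoint unions of at most

$$
2^{(c_0s)^{e(d)}}
$$

regions.

*Proof.* Sets $\mathcal H_0\subset\mathcal H_1\subset\dots\subset\mathcal H_d$ are constructed so that $S^i$ is an $\mathcal H_j$-set whenever $i$ has height at most $j$. Put $\ell_j=\log_2(2|\mathcal H_j|+2)$. By (F1), $\omega(\mathcal H_j)\le2^{n\ell_j}$.

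The set $\mathcal H_1$ is given by Lemma 4.3, and $\ell_1=O(s)$. For $j\ge2$, the set $F^i$ of a node of height $j$ is an $\mathcal H_{j-1}$-set. Define $\mathcal H_j$ by adding to $\mathcal H_{j-1}$ the functions of Lemma 4.2(ii) for all such nodes. If $\Phi$ bounds the face counts used, then

$$
|\mathcal H_j|\le|\mathcal H_{j-1}|+N\Phi(\Phi+2n).
$$

For $j=2$, use the decomposition in Lemma 4.3(ii). Then $\Phi\le12^m$, so $\ell_2=O(s)$ as well.

For $j\ge3$, decompose $F^i$ into cells of $\mathcal H_{j-1}$. By (F2), $\Phi\le\omega(\mathcal H_{j-1})^2\le2^{2n\ell_{j-1}}$, so $\ell_j=O(s\,\ell_{j-1})$.

Consequently there is an absolute constant $c_0\ge2$ with

$$
\ell_1\le c_0s,\qquad \ell_j\le(c_0s)^{j-1}\quad(j\ge2).
$$

Every $F^i$ in the network is an $\mathcal H_{d-1}$-set. By Lemma 4.2(i), every $S^i$ meets every cell of $\mathcal H_{d-1}$ in a region. The same is then true of their intersection $S^*$. So $\omega(\mathcal H_{d-1})$ regions suffice. This number is at most $3^m$ for $d=1$, at most $2^{nc_0s}$ for $d=2$, and at most $2^{n(c_0s)^{d-2}}$ for $d\ge3$. ∎

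**Corollary 4.1.** Fix $d$. For a rational QPN of depth at most $d$, every function in $\mathcal H_d$ can be chosen rational, with encoding length polynomial in that of the network. If an equilibrium exists, then a rational equilibrium of polynomial length exists.

*Proof.* By (F4), each of the $d$ steps increases the length of a single function at most polynomially. A nonempty $S^*$ contains a cell of $\mathcal H_d$, and (F4) applies to that cell. ∎

**Corollary 4.2.** If all costs are affine, then $3^m$ regions suffice at every depth.

*Proof.* The functions added in Lemma 4.2(ii) are constant. By induction, every $S^i$ is an $\mathcal H_0$-set. ∎

**Remark 4.2.** Both the degree bound and local optimality are needed for the polyhedral structure. The cubic cost $y^3/3-wy$ has the solution graph $\{w=y^2,\ y>0\}$.

For global optimality, let $w\in(0,1)^2$ and consider

$$
f=y_2^2-2w_1y_2+w_2y_1+4y_1(1-y_1),\qquad 0\le y_2\le y_1\le1.
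$$

If $y_1\le\frac12$, then $f\ge-2y_1+4y_1(1-y_1)\ge0$. If $y_1\ge\frac12$, then

$$
f\ge w_2-w_1^2+(1-y_1)(4y_1-w_2)\ge w_2-w_1^2,
$$

with equality at $y=(1,w_1)$. So $y=0$ is a global minimizer exactly when $w_2\ge w_1^2$. The graph of global minimizers is therefore not a finite union of regions.

## 5 QPN Equilibrium Computation

The equilibrium search in [12, Section 5] requires convexity and may cycle. The results above give finite decision procedures for all rational QPNs of fixed depth, together with matching hardness results. In this section the depth is bounded by a constant. A rational object is *short* if its length is polynomial in the length of the input. By convention, $\Pi^p_0=\mathrm P$.

**Lemma 5.1.** For a node $i$ of height $j$ and a rational point $x$, deciding whether $x\in S^i$ is in $\Pi_j^p$. For convex QPNs it is in $\Pi^p_{j-1}$.

*Proof.* Let $x\in F^i$, $g=\nabla f^i(x)$ and $Q=\nabla^2f^i$. Call $(v,v')\in V^i\times V^i$ *improving* if

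1. $\langle g,v\rangle<0$, or $\langle g,v\rangle=0$ and $\langle v,Qv\rangle<0$; and
2. $x+tv+t^3v'\in F^i$ for all sufficiently small $t>0$.

An improving pair shows that $x\notin S^i$, because

$$
f^i(x+tv+t^3v')-f^i(x)=t\langle g,v\rangle+\tfrac12t^2\langle v,Qv\rangle+O(t^3).
$$

Conversely, suppose $x\notin S^i$. Apply the proof of Lemma 4.2 to the cells of $\mathcal H_{j-1}$ in $F^i$. It gives a cell $P$ such that $K(P,x)\neq\emptyset$ and Lemma 4.1(b) fails on $T(P,x)$. Take $v\in T(P,x)$ satisfying condition 1, and any $v'\in K(P,x)$. Then $tv+t^3v'\in K(P,x)$ for all $t>0$, so the pair is improving by (1).

Both vectors can be chosen short. For $v'$ this follows from (F4) and Corollary 4.1. If a generator $r$ of $T(P,x)$ has $\langle g,r\rangle<0$, take $v=r$. Otherwise, by Carathéodory's theorem, $v=W\eta$ with $\eta\ge0$, where the at most $n$ columns of $W$ are short generators orthogonal to $g$. Any rational matrix $A$ with $\eta^\top A\eta<0$ for some $\eta\ge0$ admits such an $\eta$ of polynomial length [16, 24]. Apply this to $A=W^\top QW$.

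For short $v,v'$ and $h\in\mathcal H_{j-1}$, the polynomial $t\mapsto h(x+tv+t^3v')$ has short coefficients. Its sign is therefore constant on $(0,\delta]$, where $\delta=2^{-p}$ and $p$ is a fixed polynomial in the input length. Since $F^i$ is an $\mathcal H_{j-1}$-set, condition 2 is equivalent to $x+\delta v+\delta^3v'\in F^i$.

Hence $x\in S^i$ exactly when $x\in F^i$ and, for all short pairs satisfying condition 1, $x+\delta v+\delta^3v'\notin F^i$. If membership in the children's solution graphs is in $\Pi^p_r$, then so is membership in $F^i$, and membership in $S^i$ is in $\Pi^p_{r+1}$.

For a leaf, membership in $F^i=C^i$ is in P, which starts the induction. For a convex leaf, membership in $S^i$ is itself in P, since it amounts to finding multipliers by linear programming. ∎

The reduction below follows Jeroslow [10] in giving one block of quantifiers to each level. A locally optimal node sees only arbitrarily small moves, so each block is also given its own scale.

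Let $\psi$ be a 3-CNF formula in blocks $X_1,\dots,X_{q+1}$, with $q\ge1$. Put $\Psi_0=\psi$ and $\Psi_j=\neg\exists X_j\,\Psi_{j-1}$. Deciding $\Psi_q$ for a given assignment of $X_{q+1}$ is $\Pi_q^p$-complete, and deciding $\exists X_{q+1}\Psi_q$ is $\Sigma^p_{q+1}$-complete [21].

**Lemma 5.2.** In polynomial time one can construct a convex QPN of depth $q+1$, and a QPN of depth $q$, with the following property. Each assignment of $X_{q+1}$ determines an explicit rational point, and the equilibria are exactly the points whose assignments make $\Psi_q$ true.

*Proof.* Block $j$ receives a scalar $\theta_j$ and a vector $y^j$ indexed by $X_j$. Call the block *binary* if $\theta_j\ge0$ and all $y^j_l\in\{0,\theta_j\}$. A binary block with $\theta_j>0$ encodes an assignment. The *value* of a literal is $y^j_l$ if it is positive and $\theta_j-y_l^j$ if it is negated.

To force a block to be binary, use a leaf with private vector $\mu^j$, cost $\|\mu^j\|^2$, and constraints $\mu^j_l\ge y^j_l$ and $\mu_l^j\ge\theta_j-y^j_l$. Then impose

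$$
\theta_j\ge0,\qquad0\le y^j_l\le\theta_j,\qquad\mu^j_l=\theta_j.\tag{3}
$$

The leaf gives $\mu^j_l=\max\{y^j_l,\theta_j-y^j_l\}$, so (3) holds exactly for binary blocks.

*The convex network.* Node $j\in[q]$ has private variables $(\theta_j,y^j)$ and cost $-\theta_j$. It has the leaf of block $j$ as a child, and it imposes (3) and $\theta_j\le\theta_{j+1}$. In addition:

- Node $1$ requires, for each clause, that the values of its literals sum to at least $\theta_1$.
- Node $j\ge2$ has node $j-1$ as a child and imposes $\theta_{j-1}=0$. This forces all decision variables of node $j-1$ to vanish.

Suppose blocks $j+1,\dots,q+1$ are binary, and let $x$ be a point at which all decision variables of node $j$ vanish. The following are proved by induction on $j$.

(a) If $\theta_{j+1}=0$, then $x\in S^j$.

(b) If $\theta_{j+1},\dots,\theta_{q+1}>0$, then $x\in S^j$ exactly when the encoded assignment makes $\Psi_j$ true.

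First, $x\in F^j$. For $j=1$ this holds because literal values are nonnegative. For $j\ge2$ it follows from (a) for node $j-1$.

If $\theta_{j+1}=0$, then every feasible point has $\theta_j=0$, which gives (a).

In case (b), $x\notin S^j$ exactly when there are feasible points arbitrarily close to $x$ with $\theta_j>0$. For $0<\theta_j\le\min_{r>j}\theta_r$, a binary block $j$ is feasible exactly when its assignment makes $\Psi_{j-1}$ true. For $j=1$ this is the content of the clause constraints, and for $j\ge2$ it is (b) for node $j-1$. This proves (b).

Finally, add the leaf of block $q+1$ as an isolated node. Add a filter imposing (3) for that block, $\theta_{q+1}=1$ and $\theta_q=0$. By (b), the equilibria are as claimed. Node $j$ has height $j+1$, so the depth is $q+1$.

*The nonconvex network.* Replace node $1$ and its leaf by a single leaf. It has private variables $(\theta_1,y^1)$, the clause constraints, the constraints $0\le y^1_l\le\theta_1\le\theta_2$, and the cost

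$$
-\theta_1^2+5\sum_ly_l^1(\theta_1-y^1_l).
$$

Statement (a) for this leaf is immediate. For (b), a satisfying assignment of $X_1$ gives feasible points of negative cost arbitrarily close to $x$.

Conversely, at a feasible point of negative cost, $\theta_1>0$. The numbers $\eta_l=y^1_l/\theta_1$ then satisfy $\eta_l(1-\eta_l)<\frac15<\frac29$, so each is at distance less than $\frac13$ from $\{0,1\}$. Round them. In a clause falsified by the rounded assignment, every literal would have value below $\theta_1/3$, violating the clause constraint. So the rounded assignment satisfies $\psi$, and (b) holds.

The rest of the induction is unchanged, and node $j$ now has height $j$. ∎

**Theorem 5.1.** Fix $d\ge2$. For rational QPNs of depth at most $d$, the following problems are complete for the classes shown.

| | Convex QPNs | All QPNs |
|---|---|---|
| Is a given rational point an equilibrium? | $\Pi^p_{d-1}$ | $\Pi^p_d$ |
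| Does an equilibrium exist? | $\Sigma^p_d$ | $\Sigma^p_{d+1}$ |

*Proof.* Membership in the first row is Lemma 5.1. For the second row, guess a short equilibrium, which is possible by Corollary 4.1, and verify it. Hardness follows from Lemma 5.2, with $q=d-1$ for convex QPNs and $q=d$ in general. ∎

## 6 Examples

The networks in this section show that the exponents in Theorem 4.1 are optimal. Fix $k\ge2$. The constants in $O(k)$ below are absolute.

Call a QPN *homogeneous* if each cost is a sum of squares of linear forms and each constraint is a weak homogeneous linear inequality. Such a network is convex. By induction on height, its solution graphs contain the origin and are invariant under positive scaling. Each construction below is a homogeneous network with a single source node, the *root*, together with one filter.

### 6.1 A Network of Depth Two

The multipliers of a follower need not be small when the move of its leader is small. A local test by the leader can therefore search a large nonconvex set.

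Let $\tau\in\mathbb R$ and $w\in\mathbb R^k$ be parameters. Consider the following system in nonnegative unknowns, where $l\in[k]$ and $\xi_0=0$:

$$
\beta_l+\beta_l'=\tau,\quad 2\xi_l=\xi_{l-1}+\beta_l,\quad
\gamma_l+\gamma'_l=\tau,\quad \sum_{r=1}^k\gamma_r=\tau,\quad |w_l-\xi_k|\le2\gamma_l'.
$$

After slack variables are added, it takes the form

$$
\mathbf A\lambda=\mathbf B(w,\tau),\qquad\lambda\ge0,\tag{4}
$$

with $O(k)$ rows and columns. Let $\mathcal E$ consist of the $2k$ pairs of column indices belonging to $(\beta_l,\beta_l')$ and $(\gamma_l,\gamma'_l)$. A solution is *complementary* if it has a zero entry in each pair.

Let $\tau=1$ and $w\in[0,1]^k$. Then (4) is solvable: take $\beta=\xi=0$ and $\gamma_l=1/k$. In a complementary solution, $\beta$ is a binary vector and $\gamma$ is a unit vector. As $\beta$ varies, $\xi_k$ ranges over

$$
\Xi=\{0,2^{-k},2\cdot2^{-k},\dots,1-2^{-k}\}.
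$$

So a complementary solution exists exactly when $w_l\in\Xi$ for some $l$.

**Example 6.1.** The root has the two leaves as children.

| Node | Private variables | Cost | Constraints |
|---|---|---|---|
| Root | $\zeta,\theta$ | $(\theta-\tau)^2$ | $y=0$; $\nu_E=\theta$ for $E\in\mathcal E$ |
| Leaf 1 | $y$ | $\lVert y-\mathbf B(w,\tau)\rVert^2$ | $\mathbf A^\top y\le\zeta$ |
| Leaf 2 | $\nu$ | $\lVert\nu\rVert^2$ | $\nu_E\ge\zeta_r$ for $r\in E\in\mathcal E$ |
| Filter | none | $0$ | $\tau=1$; $w\in[0,1]^k$; $\zeta=0$ |

**Lemma 6.1.** The equilibrium set of Example 6.1 has $2^{k^2}$ connected components.

*Proof.* By the optimality conditions, $y=0$ solves Leaf 1 exactly when $\zeta\ge0$ and (4) has a solution with $\lambda_r\zeta_r=0$ for all $r$. For $\zeta\ge0$, Leaf 2 gives $\nu_E=\max_{r\in E}\zeta_r$. For fixed parameters, the feasible set of the root is thus invariant under positive scaling, and $\theta\ge0$ on it.

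Fix $\tau=1$ and $w\in[0,1]^k$. The filter leaves only the candidate at which all decision variables vanish. This point is feasible because (4) is solvable. It fails to be a local minimizer exactly when some feasible point has $\theta>0$.

At such a point $\zeta$ has a positive entry in every pair, so the corresponding $\lambda$ is complementary. Conversely, given a complementary $\lambda$, choose one index $r$ with $\lambda_r=0$ in each pair. Setting $\zeta_r=1$ at these indices and $\zeta_r=0$ elsewhere gives a feasible point with $\theta=1$.

Hence $S^*$ is a copy of $([0,1]\setminus\Xi)^k$, which has $(2^k)^k$ components. ∎

### 6.2 Composing a Relation with Itself

For deeper networks, each level will use a single subnetwork to impose $k$ copies of a linear relation. Reusing one subformula in this way goes back to Fischer and Rabin [8], and it underlies the lower bounds for quantifier elimination in [7, 26]. Those arguments use unrestricted quantifiers. Here only local optimality is available, and cone duality is used instead.

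A *relation* is a closed polyhedral cone $\Gamma\subset\mathbb R^3\times\mathbb R^3$. Define

$$
\begin{aligned}
\Gamma\circ\Gamma'&=\{(z,z''):(z,z')\in\Gamma\text{ and }(z',z'')\in\Gamma'\text{ for some }z'\},\\
\Gamma^\dagger&=\{(p,p'):\langle p,z\rangle\le\langle p',z'\rangle\text{ for all }(z,z')\in\Gamma\}.
\end{aligned}
$$

Both are relations. The $L$-fold composition of $\Gamma$ is written $\Gamma^L$. The next lemma is the polyhedral case of the duality of convex processes [19, Section 39].

**Lemma 6.2.** $\Gamma^{\dagger\dagger}=\Gamma$ and $(\Gamma\circ\Gamma')^\dagger=\Gamma^\dagger\circ\Gamma'^\dagger$.

*Proof.* The first identity is the bipolar theorem. In the second, the inclusion $\supset$ follows by chaining two inequalities.

Let $(p,p'')\in(\Gamma\circ\Gamma')^\dagger$. Then $\langle p'',z''\rangle-\langle p,z\rangle\ge0$ for all $(z,z',y,z'')\in\Gamma\times\Gamma'$ with $z'=y$. Linear programming duality gives a multiplier $p'$ such that

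$$
\langle p'',z''\rangle-\langle p,z\rangle+\langle p',z'-y\rangle\ge0\quad\text{on }\Gamma\times\Gamma'.
$$

Setting either factor to zero shows that $(p,p')\in\Gamma^\dagger$ and $(p',p'')\in\Gamma'^\dagger$. ∎

A *chain for $\Gamma$ of level $j$* is a system of conditions on $z=(z_0,\dots,z_k)\in(\mathbb R^3)^{k+1}$ and an auxiliary vector $y$, whose solution set is

$$
\{(z,y):y=0,\ (z_{l-1},z_l)\in\Gamma\text{ for all }l\in[k]\}.
$$

The system must have the following form.

- At level $1$, it consists of $O(k)$ homogeneous linear constraints, and $y$ is absent.
- At level $j\ge2$, it consists of $O(k)$ such constraints and membership in the solution graph of the root of a homogeneous network of depth $j$. The private variables of that network are $y$, and its remaining variables are $z$.

A node *imposes* a chain by adopting its linear constraints and, if $j\ge2$, taking its root as a child.

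**Example 6.2.** Given a chain for $\Gamma$ on $z$, introduce parameters $p_0,\dots,p_k\in\mathbb R^3$, and variables $u_l,u'_l\in\mathbb R^3$, $\rho_l\in\mathbb R$ for $l\in[k]$, and $\mu\in\mathbb R$. The selector is a child of the new root.

| Node | Private variables | Cost | Constraints |
|---|---|---|---|
| New root | $z,u,u',\rho$ | $\sum_l\big(\lVert u_l-p_{l-1}\rVert^2+\lVert u'_l+p_l\rVert^2\big)$ | the chain; $\lVert(u_l,u_l')\rVert_\infty\le\rho_l$; $\mu=\sum_l\rho_l$; $z_0=\sum_lu_l$; $z_k=\sum_lu_l'$ |
| Selector | $\mu$ | $\mu^2$ | $\mu\ge\rho_l$ for $l\in[k]$ |

**Lemma 6.3.** Suppose the given chain has level $j$. Then membership in the solution graph of the new root, together with the equations $z=0$, $u=u'=0$, $\rho=0$, is a chain for $(\Gamma^\dagger)^k$ on $p$ of level $j+1$. The size grows by $O(k)$.

*Proof.* The new root has height $j+1$. Its feasible set is a cone in its decision variables and does not depend on $p$.

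On that cone, $\rho\ge0$ and $\max_l\rho_l=\mu=\sum_l\rho_l$. So at most one $\rho_l$ is nonzero. All blocks $(u_r,u'_r)$ except one, say block $l$, therefore vanish, and $(u_l,u_l')=(z_0,z_k)\in\Gamma^k$. Conversely, every index $l$ and every element of $\Gamma^k$ arise in this way.

The cost of such a point, minus the cost at the origin, is

$$
2\big(\langle p_l,u_l'\rangle-\langle p_{l-1},u_l\rangle\big)+\|u_l\|^2+\|u_l'\|^2.
$$

If the linear term is nonnegative on $\Gamma^k$ for every $l$, then the origin is a minimizer. If it is negative somewhere, then scaling that point down shows that the origin is not a local minimizer. So the origin is a local minimizer exactly when $(p_{l-1},p_l)\in(\Gamma^k)^\dagger$ for all $l\in[k]$. By Lemma 6.2, $(\Gamma^k)^\dagger=(\Gamma^\dagger)^k$.

The added equations also force $\mu=0$ and $y=0$ on the feasible set, so all private variables vanish. There are $O(k)$ of these equations, whatever the value of $j$. ∎

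### 6.3 Networks of Arbitrary Depth

The relation to be iterated is a folding of the parabola. It is a variant of the folding constructions of Ben-Tal and Nemirovski [4] and Yarotsky [27]. Put

$$
G=\{((t,a,b),(t',a',b')):t'=t,\ \ 2|a'|\le t+a,\ \ 4b'=t+2a+b\},
$$

$$
\Omega_L=\{(a,b):((1,0,0),(1,a,b))\in G^L\},\qquad\Omega_0=\{(0,0)\}.
$$

**Lemma 6.4.** Let $A_L$ be the set of $a$ for which some $(a,b)\in\Omega_L$ minimizes $(a',b')\mapsto b'-2aa'$ over $\Omega_L$. Then $A_L$ is finite and $|A_L|\ge2^L$.

*Proof.* By induction, $\Omega_L$ is a polytope in the plane. A point $(a,b)$ as in the statement is a vertex, or lies in the relative interior of an edge of slope $2a$. Hence $A_L$ is finite.

Consider one step of $G$ with $t=1$. If $b\ge a^2$, then $b'\ge((1+a)/2)^2\ge a'^2$. If $b=a^2$ and $|a|<1$, then both choices $a'=\pm(1+a)/2$ are allowed, and they give $b'=a'^2$ and $0<|a'|<1$. Distinct values of $a$ give distinct values of $|a'|$.

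Thus $\Omega_L\subset\{b\ge a^2\}$, and $\Omega_L$ contains at least $2^L$ points $(a,a^2)$. For each of them and all $(a',b')\in\Omega_L$,

$$
b'-2aa'\ge a'^2-2aa'\ge-a^2,
$$

with equality at $(a,a^2)$. So $a\in A_L$. ∎

Let $d\ge3$. Start with the level-one chain for $G$ if $d$ is even, and for $G^\dagger$ if $d$ is odd. Both relations are described by a fixed finite system of integer inequalities. Apply Lemma 6.3 a total of $d-2$ times. By Lemma 6.2, the result is a chain of level $d-1$ for $G^{k^{d-2}}$.

For $d=1$, use the level-one chain for $G$. In both cases the chain forces $(z_0,z_k)\in G^L$ with $L=k^{e(d)}$, and every such pair occurs.

**Example 6.3.** Let $\tau\in\mathbb R$ and $w\in\mathbb R^2$ be parameters, and write $z_k=(t,a,b)$.

| Node | Private variables | Cost | Constraints |
|---|---|---|---|
| Root | $z$ | $\lVert(a,b)-w\rVert^2$ | the chain; $z_0=(\tau,0,0)$ |
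| Filter | none | $0$ | $\tau=1$; $w=(3a,\,b-1)$ |

**Lemma 6.5.** Example 6.3 has depth $d$ and size $O(dk)$. Its equilibrium set has at least $2^{k^{e(d)}}$ connected components.

*Proof.* The depth and size follow from Lemma 6.3. For $\tau=1$, the root solves a convex program, and its feasible set projects onto $\Omega_L$ in the coordinates $(a,b)$.

At a point satisfying the filter, the gradient of the cost in these coordinates is $2(-2a,1)$. A feasible point of this kind is therefore optimal exactly when $(a,b)$ minimizes $b'-2aa'$ over $\Omega_L$.

Hence the continuous function $a$ maps $S^*$ onto $A_L$. By Lemma 6.4 this set is finite and has at least $2^L$ elements. Points of $S^*$ with different values of $a$ lie in different components. ∎

**Theorem 6.1.** There is an absolute constant $c_1$ with the following property. For all $d\ge1$ and $k\ge2$ there is a convex QPN of depth $d$ and size at most $c_1dk$, with integer coefficients bounded by $c_1$, such that:

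(i) its equilibrium set has at least $2^{k^{e(d)}}$ connected components;

(ii) on no ball around the origin does the solution graph of its root agree with a union of fewer than $2^{k^{e(d)}}$ convex sets.

*Proof.* Take Example 6.1 for $d=2$ and Example 6.3 otherwise. Part (i) is Lemma 6.1 or Lemma 6.5.

For (ii), write $S^*=S\cap Z$, where $S$ is the solution graph of the root and $Z$ is the convex feasible set of the filter. Choose $2^{k^{e(d)}}$ points in distinct components of $S^*$. Multiply them by a common $\varepsilon>0$ so small that they lie in the given ball. They remain in $S$, by homogeneity.

Suppose two of the scaled points lie in one of the convex sets. The segment between them then lies in $S$. Scaling back gives a segment in $S\cap Z$ that joins two distinct components, which is a contradiction. ∎

**Corollary 6.1.** Let $M(s,d)$ be the least number of regions that suffices for the equilibrium set of every QPN of size at most $s$ and depth $d$. For $s\ge2c_1d$,

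$$
2^{\lfloor s/(c_1d)\rfloor^{e(d)}}\le M(s,d)\le2^{(c_0s)^{e(d)}}.
$$

In particular, $\log M(s,d)=\Theta(s^{e(d)})$ for every fixed $d$. The same bounds hold for convex QPNs alone, and for the largest number of connected components.

*Proof.* Regions are convex, so the number of components is at most the number of regions. Combine Theorem 4.1 with Theorem 6.1 for $k=\lfloor s/(c_1d)\rfloor$. ∎

Taking $k=2$ gives convex networks of size $O(d)$ with at least $2^{2^{d-1}}$ components of equilibria. This contrasts with the bound $3^m$ for affine costs in Corollary 4.2.

If the filter in Theorem 6.1 is replaced by one imposing $x=0$, the origin becomes the only equilibrium, and part (ii) is unaffected. It is observed in [12] that solution graphs are often simple near actual equilibria. In the worst case, however, they can be doubly exponentially complicated even at a unique equilibrium.

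## 7 Conclusion

The polyhedral structure of Quadratic Program Networks was shown to hold for arbitrary quadratic costs. At each fixed depth, the worst-case number of regions was determined up to a constant factor in the exponent, and least-squares costs already attain it. The price of nonconvexity is computational: it raises both the verification and the existence problem by one level of the polynomial hierarchy.

Some questions remain. When the depth grows with the size, the exponents in Corollary 6.1 differ by a factor $(O(d))^{e(d)}$, and Theorem 5.1 does not apply. The lower bounds also use constraints of parents on their descendants' variables. It would be useful to know how much smaller the solution graphs become when such constraints are excluded.
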